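\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\rE}{\mathbb{E}}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\reg}{\mathrm{REG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\gap}{\mathrm{gap}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{The Price of Random Transitions in\\ Linearly Embeddable Contextual MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson Sampling learns contextual MDPs whose Bellman residuals have a
$K$-dimensional embedding with context dependent weights, provided that the transitions
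are deterministic. We determine the cost of removing this proviso. With horizon $H$ and a
realizable class of $N$ value functions, the number of episodes needed to bring the average
regret below a small constant is
$\exp\big(\tilde\Theta(\sqrt{H\min(K,H)})\big)\ln N$.
The lower bound holds with known features, and it is $\exp(\Omega(\sqrt H))$ already for
$K=1$, two actions and i.i.d.\ contexts. The upper bound holds with unknown features,
adversarial contexts and any number of actions. We also find the optimal regret before this
time. If the transitions contribute variance $\sigma^2$ to the optimal value in each episode,
then Feel-Good Thompson Sampling has average regret $O(\min(1,\sigma\sqrt{KH}))$ after
$H\ln N/\sigma^2$ episodes. No algorithm improves on this by more than a constant factor
within $\exp\big(\Omega(\sqrt{H\min(K,H)})\big)\ln N$ episodes.
\end{abstract}

\section{Introduction}

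We study contextual reinforcement learning in the model of Zhang \cite{zhang}. A player
interacts with an unknown Markov decision process (MDP) $M$ of horizon $H$. Each episode
$t=1,\ldots,T$ runs as follows.
\begin{itemize}
\item An adversary, who may use the past, reveals a context $x_t^1$, which is the initial state.
\item For $h=1,\ldots,H$, the player chooses $a_t^h\in\cA(x_t^h)$, and then sees a reward
$r_t^h\in[0,1]$ and the next state $x_t^{h+1}$.
\end{itemize}
Let $Q$ and $V$ be the optimal value functions. The player wants to minimize
\[
\sum_{t=1}^T\rE\,\reg_t,\qquad \reg_t=V(x_t^1)-\sum_{h=1}^H r_t^h ,
\]
and is given a class $\cF$ of at most $N$ functions that contains $Q$. The MDP is
\emph{linearly embeddable} if the Bellman residual of each $f\in\cF$ is the inner product of a
feature vector $\phi^h(x^h,a^h)\in\rR^K$ and a weight vector $w^h(f,x^1)$. The distinctive
point of this condition is that the weights may depend arbitrarily on the context.

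For deterministic transitions, Zhang proved that Feel-Good Thompson Sampling has regret
$\mathrm{poly}(K,H)\sqrt{T\ln N}$, with no completeness assumption on $\cF$. The conclusion
of \cite{zhang} suggests that random transitions can be handled too, and defers the details.
The later extensions in \cite{dann,az} assume Bellman completeness.

In this paper we show that some additional assumption is unavoidable. Let
\begin{equation}
\Psi=H\ln\big(1+\sqrt{K/H}\big),\qquad\text{so that}\qquad
(\ln 2)\sqrt{H\min(K,H)}\le\Psi\le\sqrt{KH}. \label{eq:psi}
\end{equation}
With random transitions, every algorithm can be forced to suffer linear regret for
$e^{\Omega(\Psi)}\ln N$ episodes (Theorem~\ref{thm:lower}). The exponent is correct up to a
logarithmic factor, because $e^{O(\Psi\ln(2KH))}\ln N$ episodes always suffice
(Theorem~\ref{thm:upper}). For fixed $K$ the complexity is therefore superpolynomial but
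subexponential in $H$, however many actions there are.

Very little randomness is needed for the lower bound: a total variance of order $1/(KH)$ per
episode is enough. For a smaller variance $\sigma^2$, the lower bound on the average regret
is of order $\sigma\sqrt{KH}$. This matches the bias of the original Feel-Good algorithm
(Theorem~\ref{thm:fgts}), which ignores transition noise. Thus no correction of its
likelihood can remove that bias in polynomially many episodes.

\section{Related Work}

Under random transitions, the squared temporal difference error overestimates the squared
Bellman residual by a variance term. This is the double sampling problem, and completeness
is the usual remedy \cite{antos}. If the weights $w^h$ do not depend on the context and the
contexts are i.i.d., one can instead average the residual over many episodes. Realizability
then suffices for polynomial sample complexity \cite{jiang,bilinear}. The sharper bounds of
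\cite{digdec} use either completeness or average residuals that stay fixed across episodes.
Context dependent structure can also be handled with a realizable class of models \cite{dec}.

The closest positive result is that of Agarwal and Zhang \cite{az}. They allow random
transitions and a context dependent factorization, and obtain polynomial sample complexity
under completeness. They remark, with reference to \cite{jiang}, that completeness is not
information-theoretically essential. Proposition~\ref{prop:rankone} shows that it cannot
be removed from their theorem, even with rank one and two actions. We know of no earlier
superpolynomial lower bound for linearly embeddable MDPs, and of no earlier upper bound for
random transitions that is subexponential in $H$ under realizability alone.

Exponential lower bounds are known when $Q$ is linear in given features \cite{weisz,wwk}.
Those instances have no contexts, so by the positive results above their residuals cannot
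have low rank. We borrow from them the use of nearly orthogonal vectors to shrink the signal
geometrically along an episode. The factor $\sqrt{KH}$ has the same origin as the
amplification of misspecification in \cite{dkwy,lsw}, although our instances are exactly
specified. Hiding random structure in states that never repeat is familiar from offline lower
bounds \cite{fksx}. In particular, \cite{lsnw} shows that low Bellman rank does not suffice
offline without a form of double sampling. Our player is online. What is new in our
construction is that the residuals of all wrong functions are distributed exactly like the
transition noise of the right one.

Our upper bound uses the information-theoretic analysis of Thompson Sampling \cite{rvr} and
minimax duality \cite{bdkp}. As in \cite{hybrid}, we measure information about $Q$ and not about
the whole model. That paper obtains $\sqrt T$ regret when $Q$ and $V$ are both linear,
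a structure that survives averaging over models. Low rank of the residuals does not survive
averaging, and Lemma~\ref{lem:window} is our substitute for it. The proof of
Theorem~\ref{thm:fgts} is a direct adaptation of the aggregation argument in \cite{zhang}.

\section{Thompson Sampling with Random Transitions}

State and action spaces are finite, but their sizes never enter our bounds. Each state
determines its step $h$ and its context $x^1$. Given $(x^h,a^h)$, the reward and the next state
are independent of each other and of the past. For a function $f$ of states and actions, let
$f(x)=\max_a f(x,a)$, let $a(f,x)$ be a fixed maximizer, and put $f(x^{H+1})=0$. The Bellman
residual is
\[
e_M(f,x^h,a^h)=f(x^h,a^h)-\rE_M\big[r^h+f(x^{h+1})\mid x^h,a^h\big].
\]
We use the assumptions of \cite{zhang}, with values normalized to $[0,1]$ and $N\ge2$.

\begin{assumption}[Realizability]\label{as:real}
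The class $\cF$ has at most $N$ members, all with values in $[0,1]$, and $Q\in\cF$.
\end{assumption}

\begin{assumption}[Linear Embedding]\label{as:emb}
There are maps $w^h,\phi^h$ into $\rR^K$, which may depend on $M$, such that
$e_M(f,x^h,a^h)=w^h(f,x^1)^\top\phi^h(x^h,a^h)$ for all $f\in\cF$, $h$, $x^h$ and $a^h$.
\end{assumption}

\begin{definition}[Transition Variance]
The MDP has transition variance at most $\sigma^2$ if, for every context and every policy,
$\rE\sum_{h=1}^H\mathrm{Var}\big(V(x^{h+1})\mid x^h,a^h\big)\le\sigma^2$.
\end{definition}

The first inequality below is the decoupling inequality of \cite{zhang}.

\begin{lemma}\label{lem:dec}
Let $w,\phi\in\rR^K$ be jointly distributed with finite support, and let $\phi'$ be a copy of
$\phi$ that is independent of $w$. Then
\[
\rE|w^\top\phi|\le\sqrt{K\,\rE(w^\top\phi')^2},\qquad
\rE(w^\top\phi)^2\le K\sqrt{\rE(w^\top\phi')^4}.
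\]
\end{lemma}
\begin{proof}
Let $\Sigma=\rE\,\phi\phi^\top$. Almost surely
$(w^\top\phi)^2\le(w^\top\Sigma w)(\phi^\top\Sigma^+\phi)$, and
$\rE\,\phi^\top\Sigma^+\phi\le K$. Cauchy--Schwarz gives the first claim. The second is the
first applied to $w\otimes w$ and $\phi\otimes\phi$.
\end{proof}

With the uniform prior, Feel-Good Thompson Sampling draws $f_t$ from
$p_t(f)\propto\exp(-\sum_{s<t}L_s(f))$ and plays greedily with respect to $f_t$, where
\[
L_s(f)=\eta\sum_{h=1}^H\big(f(x_s^h,a_s^h)-r_s^h-f(x_s^{h+1})\big)^2-\lambda f(x_s^1).
\]
The next result is proved in Appendix~\ref{apx:fgts}.

\begin{theorem}\label{thm:fgts}
Let Assumptions~\ref{as:real} and~\ref{as:emb} hold, with transition variance at most
$\sigma^2$. Take $\eta=1/(8H)$ and $\lambda=\sqrt{(\ln N+\eta\sigma^2T)/(10KH^2T)}$. Then
Feel-Good Thompson Sampling satisfies
\[
\sum_{t=1}^T\rE\,\reg_t\le 7H\sqrt{KT\ln N}+3\sigma\sqrt{KH}\;T .
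\]
\end{theorem}

The linear term is the double sampling bias. We now show that all algorithms share it.

\section{A Lower Bound for All Algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $H_0$ with the following property. Let $K\ge1$, $H\ge H_0$,
$\sigma>0$, $\ln N\ge\Psi$ and $T\le e^{\Psi/256}\ln N$. There is a family of MDPs with common
states and actions, a common class $\cF$, common features $\phi^h$ and a fixed sequence of
contexts, such that:
\begin{itemize}
\item every member satisfies Assumptions~\ref{as:real} and~\ref{as:emb}, and has transition
variance at most $\sigma^2$;
\item for every algorithm, some member gives
$\displaystyle\sum_{t=1}^T\rE\,\reg_t\ge\frac1{80}\min\big(1,\sigma\sqrt{KH}\big)\,T$.
\end{itemize}
\end{theorem}

The idea is as follows. There are $n$ candidates $f_1,\ldots,f_n$, and $f_j$ claims that action
$j$ earns a bonus. When the player tries a wrong action $a$, the MDP must withdraw the claim
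of $f_a$ and reveal nothing about the other candidates. This calls for a residual proportional to
the $n\times n$ identity matrix, which has full rank. However, the identity is the mean of the
rank one matrix $\omega\omega^\top$ for a random sign vector $\omega$. Hidden matrices of this
kind erase the claim of $f_a$ and perturb each other wrong candidate by a zero mean amount. The
true candidate receives an identically distributed perturbation from the transition noise.
The perturbations are smaller than the original bonus, and we treat them as the claims of the
next round.

\subsection{Construction}

Throughout, $H$ exceeds a large absolute constant. Let
\[
n=\lfloor e^{\Psi/128}\rfloor,\quad \ell=\lceil\sqrt{H/K}\,\rceil,\quad m=K\ell,\quad
R=\lfloor H/(8\ell)\rfloor,\quad \Delta=\tfrac1{40}\min\big(1,\sigma\sqrt{KH}\big).
\]
An episode consists of rounds $k=0,\ldots,R+1$. Round $k$ has one decision step with actions
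$a\in[n]$, followed by $\ell_k$ steps with a single action. We take $\ell_k=\ell$ for $k\ge1$
and give all remaining steps to round $0$. Then $\ell_0\ge H/2\ge\ell$ and $R\ge H/(16\ell)$.
Put $m_k=K\ell_k$, $\Delta_0=\Delta$ and $\Delta_{k+1}=4\sqrt{(\ln n)/m_k}\,\Delta_k$. We have
\begin{equation}
m\ge64\ln n,\qquad \Delta_{k+1}\le\Delta_k/2,\qquad \Delta_{R+1}\le\Delta/n. \label{eq:par}
\end{equation}
Indeed, $m\ge\max(K,\sqrt{KH})$ and $\ln n\le\sqrt{KH}/128$ give
$m/(16\ln n)\ge4(1+\sqrt{K/H})$. This proves the first two claims, and also
$\ln(\Delta/\Delta_{R+1})\ge\frac R2\ln\big(4(1+\sqrt{K/H})\big)$. The right side is at least
$\Psi/64$, because $R\ge H/16$ if $K\ge H$, and $R\ge\sqrt{KH}/32$ otherwise.

Fix $b_1,\ldots,b_n\in\{\pm1\}^m$ with $b_j^\top b_a\le m/2$ for $j\ne a$. They exist by
Hoeffding's inequality, since $n^2e^{-m/8}<1$. Split $b_j$ into blocks
$b_j^1,\ldots,b_j^\ell\in\{\pm1\}^K$.

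The MDP $M_{i,\omega}$ is indexed by $i\in[n]$ and by vectors
$\omega^h_{t,j}\in\{\pm1\}^K$, one for each context $t$, step $h$ and $j\in[n]$. Every state
records $t$ and $h$, which we omit. Rewards are zero except at payment steps.

\begin{itemize}
\item \textbf{Decision steps in rounds $k\le R$.} The state is a vector $u\in\rR^n$. In round
$0$, every $u_j$ equals $\frac12+\Delta$ and we set $F=\frac12$. In later rounds,
$F=\min_ju_j$. Define
\[
f_j(x,a)=F+(u_a-F)\,\mathbf 1\{j=a\}.
\]
Action $a$ leads to the state $(u',a,y,v)$, where $u'_j=f_j(x,a)$,
$y=\min(u_a-F,\Delta_k)$ and $v=\omega^{h+1}_{t,a}$.

\item \textbf{Erasure steps in rounds $k\le R$.} At the state $(u,a,y,v)$, the value of $f_j$
is $u_j$. Let $\xi_j=\omega^h_{t,j}$ for $j\ne i$, and draw $\xi_i$ uniformly from
$\{\pm1\}^K$. This draw is the only randomness in the transitions. Set
\[
u'_j=u_j-\frac{y}{m_k}\,\xi_j^\top v\qquad(j\in[n]).
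\]
The next state is $(u',a,y,\omega^{h+1}_{t,a})$, or the decision state $u'$ if the round is over.

\item \textbf{Payment in round $R+1$.} At the decision state $u$, let $F=\min_ju_j$. Action $a$
leads to $\ell$ payment steps, whose states record $(F,a,y)$ with $y=u_a-F$. Let
\[
\rho_j^s=F+y\big(2(b_j^s)^\top b_a^s/K-1\big)\qquad(s=1,\ldots,\ell).
\]
The $s$-th payment is $1/\ell$ with probability $\rho_i^s$, and $0$ otherwise. At that step
$f_j$ equals $\ell^{-1}\sum_{s'\ge s}\rho_j^{s'}$. At the decision state,
$f_j(x,a)=\ell^{-1}\sum_s\rho_j^s=F+y(2b_j^\top b_a/m-1)$.
\end{itemize}

The state space consists of all states that these rules produce when $v$ and the $\xi_j$ are
arbitrary sign vectors. It is finite. Neither it nor $\{f_1,\ldots,f_n\}$ depends on $(i,\omega)$.

\begin{lemma}\label{lem:valid}
The MDP $M_{i,\omega}$ has $Q=f_i$ and transition variance at most $\sigma^2$. All $f_j$ take
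values in $[0,1]$, and Assumption~\ref{as:emb} holds with features that do not depend on
$(i,\omega)$.
\end{lemma}
\begin{proof}
Decision steps after the first do not enlarge the range of the coordinates of $u$. The erasure
steps of round $k$ move each coordinate by at most $\Delta_k$ in total. By \eqref{eq:par}, we
always have $u_j\in[\frac12-2\Delta,\frac12+3\Delta]$. Thus $y\le5\Delta$, and
$\rho_j^s\in[F-3y,F+y]\subset[0,1]$.

At every decision state, $f_j(x,j)=u_j$, and $f_j(x,a)\le F\le u_j$ for $a\ne j$. Hence
$f_j(x)=u_j$. It follows that the residual of $f_j$ is zero at decision steps, and that it equals
\[
\big(\mathbf 1\{j\ne i\}\,\omega^h_{t,j}\big)^\top\Big(\frac{y}{m_k}v\Big)
\qquad\text{and}\qquad
\big(b_j^s-b_i^s\big)^\top\Big(\frac{2y}{m}b_a^s\Big)
\]
at erasure and payment steps respectively. In each case the first factor depends only on
$j$, the context and the step, for a given MDP. The second factor is a known function of the
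state. All residuals of $f_i$ vanish, so $f_i=Q$.

An erasure step of round $k$ has variance $Ky^2/m_k^2$. By \eqref{eq:par}, the total is at most
\[
\sum_{k=0}^R\frac{\Delta_k^2}{m_k}\le\frac{\Delta^2}{m_0}+\frac{2\Delta_1^2}{m}
=\frac{\Delta^2}{m_0}\Big(1+\frac{32\ln n}{m}\Big)\le\frac{4\Delta^2}{KH}\le\sigma^2 . \qedhere
\]
\end{proof}

\subsection{Regret Analysis}

\begin{lemma}\label{lem:hard}
Draw $i$ and $\omega$ uniformly at random. If $T\le T_0:=\lfloor n/(4H)\rfloor$ episodes are
played on distinct contexts, then every algorithm has $\rE\,\reg_t\ge\Delta/2$ for all $t\le T$.
\end{lemma}
\begin{proof}
Let $P_i$ be the law of the interaction given $i$, averaged over $\omega$. Let $P_0$ be the law
of a reference interaction, also averaged over $\omega$, in which $\xi_j=\omega^h_{t,j}$ for
\emph{all} $j$ and each payment has probability $F$. Let $E_i$ be the event that action $i$ is
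chosen at some decision step. Let $y_t$ be the value of $y$ in the payment round of episode $t$.

The vectors $(\omega^h_{t,j})_j$ are used only to produce the state at step $h$ of context $t$
and the transition out of it. So at an erasure step with $a\ne i$, the following description
holds under both $P_i$ and $P_0$, given all earlier observations: $v$ is uniform, $\xi_a=v$, and
the other $\xi_j$ are independent and uniform. At a payment step the two reward laws differ by
at most $3y_t$ in total variation. We can therefore couple the interactions so that they agree
until action $i$ is chosen or a payment differs. This gives
\begin{equation}
P_i(E_i)\le P_0(E_i)+3\ell\sum_{t=1}^T\rE_0\,y_t . \label{eq:couple}
\end{equation}

Now work under $P_0$. Suppose that $\max_ju_j-F\le\Delta_k$ at the decision state of round
$k\le R$, as is the case for $k=0$. Then $y=u_a-F$, and coordinate $a$ ends the round exactly at
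$F$. Every other coordinate ends at $F$ plus $y/m_k$ times a sum of $m_k$ independent signs. By
Hoeffding's inequality, with probability at least $1-2/n$ all these sums are at most
$2\sqrt{m_k\ln n}$ in absolute value. In that case all coordinates end within $\Delta_{k+1}/2$ of
$F$, and the supposition holds in round $k+1$. Using \eqref{eq:par}, we obtain
\[
\rE_0\,y_t\le\frac\Delta n+5\Delta\cdot\frac{2(R+1)}n\le\frac{11\Delta(R+1)}n .
\]
Since $33\Delta\le1$ and $\ell(R+1)\le H$, the last term of \eqref{eq:couple} is at most $TH/n$.
Also $\sum_iP_0(E_i)\le TH$. Hence $n^{-1}\sum_iP_i(E_i)\le2TH/n\le1/2$. Finally,
$V(x^1)-Q(x^1,a)=\Delta$ for every first action $a\ne i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use context $t$ in episode $t$. Let $d=\lfloor\ln N/\ln n\rfloor\ge\ln N/(2\ln n)$. By
\eqref{eq:psi}, $H$ and $\ln n$ are polynomial in $\Psi$. So for large $H$,
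\[
dT_0\ge\frac{n\ln N}{16H\ln n}\ge e^{\Psi/256}\ln N\ge T .
\]
Divide the episodes into $d$ consecutive groups of at most $T_0$ episodes, and use an
independent copy of the construction for each group. A member of $\cF$ selects one index $j$
per group, so $|\cF|\le n^d\le N$. Earlier groups are independent of the current group's
parameters, and can be viewed as internal randomness of the algorithm.
Lemmas~\ref{lem:valid} and~\ref{lem:hard} then give average regret at least $\Delta T/2$ over the
family.
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}

In the construction, a constant factor of shrinkage takes about $(\ln n)/K$ steps when
$K\le H$, and it has to be repeated $\ln n$ times. This is why $\ln n$ is of order $\sqrt{KH}$.
The following theorem shows that no construction does much better.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for all $\cF$, $K$, $H$ and $T$, some algorithm
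satisfies
\[
\sum_{t=1}^T\rE\,\reg_t\le(2KH)^{C\sqrt{H\min(K,H)}}\;T^{5/6}(\ln N)^{1/6}
\]
for every MDP that obeys Assumptions~\ref{as:real} and~\ref{as:emb} and every adversary. The
algorithm does not know $w^h$ or $\phi^h$.
\end{theorem}

\subsection{Reduction to a Single Episode}

Fix a context. Let $M$ be drawn from a finitely supported prior on MDPs that satisfy both
assumptions and have rewards in $\{0,1\}$. Let $p$ be the law of its optimal function $Q_M$.
Let $I_*$ be the largest mutual information between $Q_M$ and the trajectory, over all
randomized history dependent policies.

\begin{proposition}\label{prop:info}
If the player draws $g\sim p$ independently of $M$ and acts greedily with respect to $g$, the
expected regret is at most $\Gamma I_*^{1/5}$, where $\Gamma=(2KH)^{O(\sqrt{H\min(K,H)})}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The player replaces each reward $r$ by a Bernoulli variable of mean $r$, which changes no value
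and no residual. The player then has finitely many deterministic strategies. By the minimax
theorem, it suffices to bound the Bayesian regret for each finitely supported prior on pairs of
an MDP and an adversary.

The expected regret of an episode is at most $1$, so we may assume
$\gamma:=((\ln N)/T)^{1/6}\le1$. In episode $t$, form the posterior of $M$ given all observations,
including $x_t^1$. Let $I_t$ be the value of $I_*$ for this posterior. With probability $\gamma$,
play a policy that attains $I_t$. Otherwise play as in Proposition~\ref{prop:info}. The chain rule
for mutual information gives $\gamma\sum_t\rE I_t\le\ln N$. By concavity, the regret is at most
\[
\gamma T+\Gamma T\Big(\frac{\ln N}{\gamma T}\Big)^{1/5}=(1+\Gamma)\gamma T . \qedhere
\]
\end{proof}

\subsection{Growth of the Residuals}

It remains to prove Proposition~\ref{prop:info}. Let $M$, $g$ and $g'$ be independent, with
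$g,g'\sim p$. A policy is \emph{blind} if it uses only the trajectory and independent random
bits, and so has no access to $(M,g,g')$. Let $z^h$ be the trajectory up to and including $x^h$,
and let $\tau^h=(z^h,a^h)$. The posterior of $M$ given $\tau^h$ is the same for all blind
policies. For $f\in\cF$, put
\[
e^h(f)=e_M(f,x^h,a^h),\qquad d^h(f)=e^h(f)-\rE_{f'\sim p}\,e^h(f'),
\]
and let $\bar e^h(f)$ and $\bar d^h(f)$ be their averages over this posterior. From now on we
center the weights, so that $d^h(f)=w^h(f)^\top\phi^h(x^h,a^h)$. The quantities $d^h$ have low
rank, while information controls only their averages $\bar d^h$.

We measure random variables in a version of the weak $L_5$ norm:
\[
\|Z\|_*^4=\sup_\psi\ \rE[\psi Z^4]\big/(\rE\psi)^{1/5},
\]
where $\psi$ ranges over $[0,1]$-valued random variables with $\rE\psi>0$. This is a norm, with the
following properties.
\begin{itemize}
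\item[(N1)] $\|Z\|_4\le\|Z\|_*\le\|Z\|_5$, and conditional expectations do not increase $\|\cdot\|_*$.
\item[(N2)] $\rE[Z^4\mid G]^{1/4}\le\Pr(G)^{-1/5}\|Z\|_*$ for every event $G$ of positive probability.
\item[(N3)] If $Z$ is symmetric and $s\Pr(Z>s)^{1/5}\le b$ for all $s>0$, then $\|Z\|_*\le2b$.
\end{itemize}
For (N1), use $\psi=1$, H\"older's inequality, and
$\rE[\psi\,\rE[Z|\mathcal G]^4]\le\rE[\rE[\psi|\mathcal G]Z^4]$. For (N2), use $\psi=\mathbf 1_G$.
For (N3), note that
$\rE[\psi Z^4]\le\int_0^\infty4s^3\min(\rE\psi,2b^5/s^5)\,ds=5\cdot2^{4/5}b^4(\rE\psi)^{1/5}$.

With suprema taken over blind policies, define
\[
\epsilon=3I_*^{1/5},\qquad B_h=\max_{k\ge h}\,\sup\|d^k(g)\|_*,\qquad
D_h=\max_{k\ge h}\,\sup\|g(x^k)-g'(x^k)\|_* ,
\]
and let $B_h=D_h=0$ for $h>H$.

\begin{lemma}\label{lem:info}
For every blind policy, $\|\bar e^h(g)\|_*\le\epsilon$ and $\|\bar d^h(g)\|_*\le\epsilon$. Moreover,
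$B_h\le\epsilon+2D_{h+1}$.
\end{lemma}
\begin{proof}
Let $P$ be the joint law of $Q_M$ and the trajectory, and let $P'$ be that of $g$ and the
trajectory. Thus $\KL(P\|P')\le I_*$. Consider the following function of $f$ and the trajectory:
\[
Z=\bar e^h(f)\,\big(f(x^h,a^h)-r^h-f(x^{h+1})\big).
\]
Both factors lie in $[-2,2]$. The Bellman equation gives $\rE_PZ=0$. With $s=\rE\,\bar e^h(g)^2$,
we have $\rE_{P'}Z=s$ and $\rE_{P'}Z^2\le4s$. The Donsker--Varadhan inequality, together with
$e^x\le1+x+x^2$ for $x\le1$, gives
\[
I_*\ge-\ln\rE_{P'}e^{-Z/8}\ge s/8-s/16=s/16 .
\]
Centering cannot increase a second moment, so $\rE\,\bar d^h(g)^2\le s\le16I_*$. Both variables
are bounded by $2$ in absolute value. Their fifth absolute moments are thus at most
$128I_*\le\epsilon^5$, and (N1) applies.

For the last claim, let $Y=g(x^{k+1})-g'(x^{k+1})$. Then
$d^k(g)-\bar d^k(g)=\rE[Y\mid g,\tau^k]-\rE[Y\mid M,g,\tau^k]$. Apply (N1) again.
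\end{proof}

The next two lemmas are proved in Appendix~\ref{apx:window}.

\begin{lemma}\label{lem:step}
For every $h$, we have $D_h\le4H\sqrt K\,B_h$.
\end{lemma}

Lemmas~\ref{lem:info} and~\ref{lem:step} let the residuals grow by a polynomial factor at each
step, going backwards. The main lemma shows that they grow by only a polynomial factor over a
whole window of $\ell$ steps. The reason is that the weights in the window have $K\ell$
coordinates, so they fall into $e^{\tilde O(K\ell)}$ small cells. If the residuals after the window
are negligible, two functions in the same cell are nearly equal along the trajectory, and
their softmax policies nearly coincide. The policy of one random function then tests its entire
cell, although the cells depend on $M$ and are unknown to the player.

\begin{lemma}\label{lem:window}
There is an absolute constant $C_1\ge1$ with the following property. Let $\ell\in[H]$,
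$0<\theta\le1$ and $S>0$. If $B_h\le S$ and $B_{h+\ell}\le\theta S$, then
\[
D_h\le C_1K^2H^5\theta^{1/8}S+4H(2/\theta)^{2K\ell+1}\epsilon .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Let the player be greedy for $g$. This policy is blind as far as $g'$ is concerned. Since $g$
and $Q_M$ have the same law, telescoping shows that the expected regret equals
\[
\rE\Big[g(x^1)-\sum_hr^h\Big]=\sum_h\rE\,e^h(g)=\sum_h\big(\rE\,d^h(g)+\rE\,\bar e^h(g')\big).
\]
Lemma~\ref{lem:dec}, applied given $M$, yields $\rE\,d^h(g)\le\sqrt K\|d^h(g')\|_2$. So the regret
is at most $H(\sqrt KB_1+\epsilon)$, and it remains to bound $B_1$.

Lemmas~\ref{lem:info} and~\ref{lem:step} give $B_h\le\epsilon+8H\sqrt KB_{h+1}$. Hence
$B_1\le(9H\sqrt K)^H\epsilon$, which settles the case $K\ge H$.

If $K<H$, take $\ell=\lceil\sqrt{H/K}\,\rceil$, $\theta=(4C_1K^2H^5)^{-8}$ and
$X=9H(2/\theta)^{2K\ell+1}$. Let $S=\max(B_h,B_{h+\ell}/\theta)$. If $S>0$, then
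Lemmas~\ref{lem:info} and~\ref{lem:window} give $B_h\le\epsilon+2D_h\le S/2+X\epsilon$. In all cases,
\[
B_h\le\max\big(2X\epsilon,\ B_{h+\ell}/\theta\big).
\]
Iterating gives $B_1\le2X\theta^{-H/\ell}\epsilon$. Since $K\ell\le2\sqrt{KH}$ and
$H/\ell\le\sqrt{KH}$, this is $(2KH)^{O(\sqrt{KH})}\epsilon$.
\end{proof}

\section{Examples}

\subsection{The Number of Episodes Needed to Learn}

Let $H\ge H_0$ and $\ln N\ge\Psi$. Let $T_*$ be the smallest $T$ for which regret $T/100$ can be
guaranteed, for every class $\cF$, under Assumptions~\ref{as:real} and~\ref{as:emb}.
Theorem~\ref{thm:lower} with $\sigma=1$ and Theorem~\ref{thm:upper} give
\[
e^{\Psi/256}\ln N\le T_*\le(2KH)^{O(\sqrt{H\min(K,H)})}\ln N .
\]
For $K\le H$, the ratio $T_*/\ln N$ lies between $e^{\Omega(\sqrt{KH})}$ and
$e^{O(\sqrt{KH}\ln H)}$. For $K\ge H^2$, it is $K^{\Theta(H)}$. With deterministic
transitions it is $O(KH^2)$, by Theorem~\ref{thm:fgts}.

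\subsection{Nearly Deterministic Transitions}

Keep the same conditions on $H$ and $N$, and suppose that
$H/\sigma^2\le T/\ln N\le e^{\Psi/256}$. By Theorem~\ref{thm:fgts} and the trivial bound $T$,
Feel-Good Thompson Sampling has regret at most $10\min(1,\sigma\sqrt{KH})\,T$. By
Theorem~\ref{thm:lower}, it is minimax optimal up to an absolute constant throughout this range.

\subsection{Rank One and Two Actions}

\begin{proposition}\label{prop:rankone}
There is an absolute constant $c>0$ such that for all large $H$, some family of MDPs satisfies
Assumptions~\ref{as:real} and~\ref{as:emb} with $K=1$, known features, $\ln N\le\sqrt H$, at most
two actions per state and i.i.d.\ contexts, and has minimax regret at least $T/160$ for every
$T\le e^{c\sqrt H}$.
\end{proposition}
\begin{proof}
Use the MDPs $M_{i,\omega}$ with $K=1$ and horizon $\lfloor H/2\rfloor$. Replace each decision
step by a binary tree of depth $\lceil\log_2n\rceil\le\ell$, whose leaves are the $n$ actions, with
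repetitions if needed. On each edge, let $f_j$ be the maximum of $f_j(x,a)$ over the leaves below
it. The new residuals are zero, and the player learns nothing inside a tree. The horizon at
most doubles, and we pad it to $H$ with final steps of zero reward.

Draw the contexts uniformly from a set of size $T_0^2$, where $T_0=e^{\Omega(\sqrt H)}$. With
probability at least $1/2$, the first $T_0$ of them are distinct. On this event
Lemma~\ref{lem:hard} applies, with $\Delta=1/40$.
\end{proof}

In this example the total reward lies in $[0,1]$, and nonzero residuals occur only at states
with a single action. So the generalized Bellman rank and the embedding dimension of \cite{az} are
both at most one at each step. Of their assumptions, only completeness fails. A polynomial
sample complexity bound would give small average regret by exploring and then committing,
which the proposition rules out.

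\section{Conclusion}

Context dependent weights and random transitions can each be handled under realizability
alone, but their combination costs $\exp\big(\tilde\Theta(\sqrt{H\min(K,H)})\big)\ln N$ episodes.
Over the range covered by our lower bound, transition noise of variance $\sigma^2$ forces
average regret of order $\min(1,\sigma\sqrt{KH})$, and Feel-Good Thompson Sampling attains it.

Some questions remain. Our two exponents differ by a factor of $\ln H$ when $K\le H$. We do not
claim that the rate $T^{5/6}$ in Theorem~\ref{thm:upper} is optimal. Finally, the algorithm of that
theorem comes from minimax duality, and an explicit sampling method with the same guarantee
would be of interest.

\appendix

\section{Proof of Theorem~\ref{thm:fgts}}\label{apx:fgts}

We prove the bound $20\lambda KH^2T=\sqrt{40KH^2T\ln N+5\sigma^2KHT^2}$, which implies the
theorem. It is trivial if $\lambda>1$, so assume $\lambda\le1$. In episode $t$, let $\bar r^h$ be
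the mean reward at $(x_t^h,a_t^h)$, and let $\zeta^h=r_t^h-\bar r^h$. Define
\[
\delta^h(f)=f(x_t^h,a_t^h)-\bar r^h-f(x_t^{h+1}),\qquad
\LS_t(f)=\sum_h\delta^h(f)^2,\qquad \FG_t(f)=f(x_t^1)-V(x_t^1).
\]
Then $\eta\LS_t\le1/2$ and $|\FG_t|\le1$. Up to a term that does not depend on $f$, the loss
$L_t(f)$ equals
\[
\Delta L_t(f)=\eta\LS_t(f)-2\eta\sum_h\delta^h(f)\zeta^h-\lambda\FG_t(f).
\]
Let $Z_t=\rE\ln\big(|\cF|^{-1}\sum_f\exp(-\sum_{s\le t}\Delta L_s(f))\big)$. Let $\tilde f\sim p_t$
be drawn independently of $f_t$ and of episode $t$.

Given the states and actions of the episode, the $\zeta^h$ are independent and centered, and each
lies in an interval of length one. We use in turn $\ln x\le x-1$, Hoeffding's lemma, and
$e^x\le1+x+x^2$ for $x\le1$:
\begin{align*}
Z_t-Z_{t-1}\le\rE\,e^{-\Delta L_t(\tilde f)}-1
&\le\rE\,e^{-\eta\LS_t(\tilde f)/2+\lambda\FG_t(\tilde f)}-1\\
&\le-\tfrac\eta4\,\rE\,\LS_t(\tilde f)+\lambda\,\rE\,\FG_t(\tilde f)+2\lambda^2 .
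\end{align*}
By the Bellman equation, $\delta^h(Q)=\rE[V(x_t^{h+1})\mid x_t^h,a_t^h]-V(x_t^{h+1})$. Hence
$\rE\,\Delta L_t(Q)\le\eta\sigma^2$, and $Z_T\ge-\ln N-\eta\sigma^2T$.

Telescoping gives $\rE\,\reg_t=\rE\sum_he_M(f_t,x_t^h,a_t^h)-\rE\,\FG_t(f_t)$. The residual of
$\tilde f$ is the conditional mean of $\delta^h(\tilde f)$. So Lemma~\ref{lem:dec}, applied given
the past and $x_t^1$, yields
\[
\rE\,\reg_t\le\sqrt{KH\,\rE\,\LS_t(\tilde f)}-\rE\,\FG_t(\tilde f)
\le\frac{\lambda KH}\eta+\frac\eta{4\lambda}\rE\,\LS_t(\tilde f)-\rE\,\FG_t(\tilde f).
\]
Summing over $t$ and using $Z_0=0$, the regret is at most
$\lambda(8KH^2+2)T+(\ln N+\eta\sigma^2T)/\lambda\le20\lambda KH^2T$. \qed

\section{Proofs of Lemma~\ref{lem:step} and Lemma~\ref{lem:window}}\label{apx:window}

Since $B_h$ is nonincreasing in $h$, in both lemmas it suffices to bound
$\|g(x^h)-g'(x^h)\|_*$ at step $h$ itself. Fix a blind policy and $s>0$, and let
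\[
G=\{g(x^h)-g'(x^h)>s\},\qquad \kappa=\Pr(G)^{-1/5},
\]
where we may assume $\Pr(G)>0$. By (N3), it suffices to bound $s/\kappa$ by half of the claimed
bound on $D_h$.

Write $z=z^h$. \emph{From now on, $(M,z,g,g')$ has its conditional law given $G$.} The event $G$
is determined by $(z,g,g')$. So given $z$, the MDP $M$ still has its usual posterior and is
independent of $(g,g')$. Let $p_z$ be the law of $g$ given $z$.

A \emph{continuation} $\nu$ assigns to each $f\in\cF$ a policy $\nu_f$ for the steps
$h,\ldots,H$, which may depend on $z$. We write $\rE_\nu$ when the episode is completed with
$\nu_g$. We write $\rE_{\bar\nu}$ when it is completed with $\nu_f$ for an independent draw
$f\sim p_z$. The second experiment is a blind policy conditioned on $G$. Hence (N2) and
Lemma~\ref{lem:info} give, for $k\ge h$,
\begin{equation}
\rE_{\bar\nu}[d^k(g)^4]^{1/4}\le\kappa B_k,\qquad
\rE_{\bar\nu}|\bar d^k(g)|\le\kappa\epsilon, \label{eq:blind}
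\end{equation}
and the same bounds hold for $g'$.

Given $(M,z)$, the trajectory has the same law in both experiments. Let $\hat g$ be any random
function, possibly correlated with the trajectory, whose law given $(M,z)$ is that of $g$ or that of
$g'$. Apply the second part of Lemma~\ref{lem:dec} given $(M,z)$, and then Jensen's inequality
and \eqref{eq:blind}. This shows that
\begin{equation}
\rE_\nu[d^k(\hat g)^2]^{1/2}\le\kappa\sqrt K\,B_k . \label{eq:guided}
\end{equation}

Let $\gap^k(f)=f(x^k)-f(x^k,a^k)\ge0$. For fixed $f,f'$ and any policy, telescoping gives
\begin{equation}
f(x^h)-f'(x^h)=\rE\Big[\sum_{k\ge h}\big(\gap^k(f)-\gap^k(f')+d^k(f)-d^k(f')\big)\,\Big|\,M,z\Big].
\label{eq:tele}
\end{equation}
In the same way, if the policy is greedy for $f$ after step $k$, then
\begin{equation}
f(x^k,a^k)-f'(x^k,a^k)\le\rE\Big[\sum_{j\ge k}\big(d^j(f)-d^j(f')\big)\,\Big|\,M,\tau^k\Big].
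\label{eq:tele2}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\nu_f$ be greedy for $f$. Apply \eqref{eq:tele} to $(g,g')$ and use \eqref{eq:guided}. This
gives $s\le2H\kappa\sqrt KB_h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $W=\{h,\ldots,h+\ell-1\}\cap[H]$, and set
\[
S_*=\kappa S,\qquad A=8\theta KH^2S_*,\qquad \beta=\frac{\sqrt\theta}{HA},\qquad
J=(2/\theta)^{2K\ell}.
\]
Define the softmax policy of $f$ by
\[
\pi_f(a|x)=\frac{\Pr_{f'\sim p_z}\big(a(f',x)=a\big)\,e^{\beta f(x,a)}}{Z_f(x)},\qquad
Z_f(x)=\rE_{f'\sim p_z}\,e^{\beta f(x,a(f',x))}.
\]
For $h\le k\le h+\ell$, let $\nu^{(k)}_f$ follow $\pi_f$ before step $k$ and be greedy for $f$
from step $k$ on. Put $\nu=\nu^{(h+\ell)}$. We will bound each term of \eqref{eq:tele} under $\nu$.

\medskip\noindent\textbf{Step 1: the cells.}
Given $(M,z)$, let $w(f)=(w^j(f))_{j\in W}$, and define a Euclidean seminorm by
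\[
|w|^2=\sum_{j\in W}(w^j)^\top\Sigma^jw^j,\qquad
\Sigma^j=\sum_{k=h}^{h+\ell}\rE_{\nu^{(k)}}\big[\phi^j(\phi^j)^\top\mid M,z\big],
\]
where $\phi^j=\phi^j(x^j,a^j)$. Then $|w(g)|^2$ is a sum of at most $\ell(\ell+1)$ terms of the
form $\rE_{\bar\nu^{(k)}}[d^j(g)^2\mid M,z,g]$. By \eqref{eq:blind}, each term has $L_2$ norm at
most $S_*^2$. Hence $\rE|w(g)|^4\le\rho^4$, where $\rho=2HS_*$.

By the usual volume bound, the ball $|w|\le\rho/\theta$ can be partitioned into at most
$(1+2/\theta^2)^{K\ell}$ cells of diameter at most $2\theta\rho$. Its complement forms one more
cell, so there are at most $J$ cells. Let $\cC$ be the cell that contains $w(g)$.

Suppose that $\hat g$ has law $p_z$ given $(M,z)$, and that $w(\hat g)\in\cC$. Treating the bounded
cells and the outer cell separately, we get
\begin{equation}
\rE|w(g)-w(\hat g)|^2\le4\theta^2\rho^2+\frac{4\,\rE|w(g)|^4}{(\rho/\theta)^2}\le8\theta^2\rho^2 .
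\label{eq:cell}
\end{equation}

\medskip\noindent\textbf{Step 2: functions in one cell are close.}
Fix $k\in W$. The continuations $\nu$, $\nu^{(k)}$ and $\nu^{(k+1)}$ agree up to $z^k$. Let
$\hat p_k$ be the law of $g$ given $(M,\cC,z^k)$, and draw $\hat g\sim\hat p_k$ with fresh
randomness. Then $(g,\hat g)$ is exchangeable given $(M,\cC,z^k)$, and $\hat g$ satisfies the
conditions of \eqref{eq:guided} and \eqref{eq:cell}. We claim that
\begin{equation}
\rE\big[g(x^k,a^k)-\hat g(x^k,a^k)\big]\le A\qquad\text{under both $\nu^{(k)}$ and $\nu^{(k+1)}$.}
\label{eq:close}
\end{equation}
By \eqref{eq:tele2}, the left side is at most $\sum_{j\ge k}\rE|d^j(g)-d^j(\hat g)|$. For $j\in W$,
apply Lemma~\ref{lem:dec} given $(M,z)$ to $w^j(g)-w^j(\hat g)$ and $\phi^j$. The second moment
matrix of $\phi^j$ is at most $\Sigma^j$. So by Cauchy--Schwarz and \eqref{eq:cell}, these terms
sum to at most $\sqrt{8K\ell}\,\theta\rho\le6\theta KH^2S_*$. By \eqref{eq:guided} and
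$B_{h+\ell}\le\theta S$, the terms with $j\ge h+\ell$ sum to at most $2H\sqrt K\theta S_*$. This
proves \eqref{eq:close}.

\medskip\noindent\textbf{Step 3: the trajectory reveals little beyond the cell.}
Work under $\nu$, and let $k\in W$. By convexity of the divergence,
\begin{align*}
I(g;a^k\mid M,\cC,z^k)&\le\rE\,\KL\big(\pi_g(\cdot|x^k)\,\|\,\pi_{\hat g}(\cdot|x^k)\big)\\
&=\beta\,\rE\big[g(x^k,a^k)-\hat g(x^k,a^k)\big]+\rE\big[\ln Z_{\hat g}(x^k)-\ln Z_g(x^k)\big]
\le\beta A .
\end{align*}
Here the last expectation vanishes by exchangeability, and we used \eqref{eq:close} for
$\nu^{(k+1)}$. Given $M$ and the past, rewards and transitions carry no information about $g$. The
chain rule therefore gives
\begin{equation}
I(g;\tau^k\mid M,z,\cC)\le H\beta A=\sqrt\theta . \label{eq:mi}
\end{equation}
In particular, $\rE\,\KL(\hat p_k\|p_z)=I(g;\cC,z^k\mid M,z)\le\ln J+1$.

\medskip\noindent\textbf{Step 4: the gaps are small.}
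At $x=x^k$ we have
\[
\rE_{a\sim\pi_g(\cdot|x)}\,g(x,a)\ \ge\ \beta^{-1}\ln Z_g(x)\ \ge\
\rE_{\hat g\sim\hat p_k}\,g(x,a(\hat g,x))-\beta^{-1}\KL(\hat p_k\|p_z).
\]
The first inequality says that the divergence of $\pi_g$ from its base measure is nonnegative.
The second is the Donsker--Varadhan inequality. By exchangeability and \eqref{eq:close} for
$\nu^{(k)}$,
\[
\rE\,g(x^k,a(\hat g,x^k))=\rE\,\hat g(x^k,a(g,x^k))\ge\rE\,g(x^k)-A .
\]
Hence for $k\in W$,
\begin{equation}
\rE_\nu\,\gap^k(g)\le A+\frac{\ln J+1}\beta
=O\big(K^2H^4\sqrt\theta\,\ln(2/\theta)\,S_*\big)=O\big(K^2H^4\theta^{1/8}S_*\big). \label{eq:gap}
\end{equation}

\medskip\noindent\textbf{Step 5: the residuals in the window have small mean.}
Fix $k\in W$, and let $\Pi(f)=\prod_{j=h}^k\pi_f(a^j|x^j)$. Identify the cell $\cC$ with the set of
functions whose weights lie in it. Define
\[
\Lambda=\frac{\Pi(g)}{\rE_{f\sim p_z}\Pi(f)},\qquad
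\Lambda'=\frac{\Pi(g)}{\rE_{f\sim p_z(\cdot|\cC)}\Pi(f)},\qquad\text{so that}\quad
\Lambda\le\frac{\Lambda'}{p_z(\cC)} .
\]
The ratio $\Lambda$ is a function of $(g,\tau^k)$ and does not involve $M$. It is the density of the
law of $(M,g,g',\tau^k)$ under $\nu$ with respect to its law under $\bar\nu$.

The ratio $\Lambda'$ is the density of the same law with respect to the law in which the actions
follow an independent member of $\cC$. By \eqref{eq:mi}, $\rE_\nu\ln\Lambda'\le\sqrt\theta$. The
event $\Lambda'>2$ has probability at most twice the total variation distance of these two
laws. By Pinsker's inequality, this is at most $2\theta^{1/4}$. Since there are at most $J$ cells,
the event $p_z(\cC)<\theta/J$ has probability at most $\theta$. Thus the event
$E=\{\Lambda>2J/\theta\}$ has probability at most $3\theta^{1/4}$ under $\nu$.

Under $\bar\nu$, and hence under $\nu$, the law of $M$ given $(g,g',\tau^k)$ is the posterior given
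$\tau^k$. The event $E$ is determined by $(g,\tau^k)$, so outside $E$ we may replace $d^k$ by
$\bar d^k$. Using \eqref{eq:blind} and \eqref{eq:guided}, we get
\begin{align}
|\rE_\nu\,d^k(g)|
&\le\rE_{\bar\nu}\big[\Lambda\mathbf 1_{E^c}|\bar d^k(g)|\big]+\sqrt{3\theta^{1/4}\,\rE_\nu\,d^k(g)^2}
\nonumber\\
&\le\frac{2J}\theta\,\kappa\epsilon+\sqrt{3K}\,\theta^{1/8}S_* . \label{eq:mean}
\end{align}
The same argument, with the same event $E$, gives this bound for $|\rE_\nu\,d^k(g')|$.

\medskip\noindent\textbf{Step 6: conclusion.}
Apply \eqref{eq:tele} to $(g,g')$ under $\nu$, take expectations, and drop the terms
$-\gap^k(g')$. The left side exceeds $s$. For $k\in W$, use \eqref{eq:gap} and \eqref{eq:mean}. For
$k\ge h+\ell$, we have $\gap^k(g)=0$, and by \eqref{eq:guided} the two residuals contribute at
most $2\sqrt K\theta S_*$. Dividing by $\kappa$, we obtain
\[
s/\kappa\le O\big(K^2H^5\theta^{1/8}S\big)+2H(2/\theta)^{2K\ell+1}\epsilon ,
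\]
with an absolute implied constant. The lemma follows from (N3).
\end{proof}

\begin{thebibliography}{99}

\bibitem{az} A.~Agarwal and T.~Zhang. Non-linear reinforcement learning in large action spaces:
Structural conditions and sample-efficiency of posterior sampling. In \emph{COLT}, 2022.
arXiv:2203.08248.

\bibitem{antos} A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with
Bellman-residual minimization based fitted policy iteration and a single sample path.
\emph{Machine Learning}, 71, 2008.

\bibitem{bdkp} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization:
$\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.

\bibitem{dann} C.~Dann, M.~Mohri, T.~Zhang, and J.~Zimmert. A provably efficient model-free
posterior sampling method for episodic reinforcement learning. In \emph{NeurIPS}, 2021.

\bibitem{bilinear} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear
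classes: A structural framework for provable generalization in RL. In \emph{ICML}, 2021.

\bibitem{dkwy} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for
sample efficient reinforcement learning? In \emph{ICLR}, 2020.

\bibitem{dec} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of
interactive decision making. arXiv:2112.13487, 2021.

\bibitem{fksx} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement
learning: Fundamental barriers for value function approximation. In \emph{COLT}, 2022.

\bibitem{jiang} N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual
decision processes with low Bellman rank are PAC-learnable. In \emph{ICML}, 2017.

\bibitem{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature
representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.

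\bibitem{lsnw} H.~Liu, B.~Snyder, and C.-Y.~Wei. On the complexity of offline reinforcement
learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.

\bibitem{hybrid} H.~Liu, C.-Y.~Wei, and J.~Zimmert. Decision making in hybrid environments:
A model aggregation approach. arXiv:2502.05974, 2025.

\bibitem{digdec} H.~Liu, C.-Y.~Wei, and J.~Zimmert. An improved model-free decision-estimation
coefficient with applications in adversarial MDPs. arXiv:2510.08882, 2025.

\bibitem{rvr} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17(68), 2016.

\bibitem{wwk} Y.~Wang, R.~Wang, and S.~Kakade. An exponential lower bound for linearly-realizable
MDPs with constant suboptimality gap. In \emph{NeurIPS}, 2021. arXiv:2103.12690.

\bibitem{weisz} G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning
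in MDPs with linearly-realizable optimal action-value functions. In \emph{ALT}, 2021.

\bibitem{zhang} T.~Zhang. Feel-Good Thompson Sampling for contextual bandits and reinforcement
learning. arXiv:2110.00871, 2021.

\end{thebibliography}

\end{document}
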